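# Robust Preconditioning of Entire Time Slabs and Space-Time Cylinders in Isogeometric Analysis of the Heat Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the time-upwind space-time isogeometric scheme for the heat equation on tensor-product time slabs. Hofer, Langer and Neumüller obtained the condition number bound $\sqrt2$ for each $2\times2$ block of a Schur form of the slab matrix, assuming that the temporal eigenvalues have positive real parts. We prove the same bound for the entire slab matrix in saddle point form, for all degrees and knots, whenever the scaled stabilization parameter satisfies $0\le\eta<2$. The preconditioner consists of mutually independent, real, symmetric positive definite spatial problems and two dense changes of basis in time. The new bases are uniformly $L_2$-stable for quasi-uniform knots if $\eta$ stays away from $2$. For the system coupling all slabs, with a common spatial space and $\eta\le1$, we obtain a bound below $1.95$ that tends to $\sqrt2$ as $\eta\to0$. We also prove the eigenvalue assumption for $0<\eta<2$, and show that no additive preconditioner made of real shifted solves has a uniform bound below $\sqrt2$.

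## 1 Introduction

Space-time discretizations of diffusion problems replace a long sequence of time steps by one large linear system. They benefit from parallel computers only if the solver does not bring the sequential structure back. Our model problem is

$$
\partial_tu-\Delta u=f\ \text{ in }\Omega\times(0,T),\qquad u=0\ \text{ on }\partial\Omega\times(0,T),\qquad u(\cdot,0)=u_0, \tag{1.1}
$$

where $\Omega\subset\mathbb R^d$ is a bounded Lipschitz domain. We discretize it by the Isogeometric Analysis (IgA) scheme of [6], which uses time-upwind test functions on each time slab and couples the slabs by a discontinuous Galerkin (dG) technique. The matrix of a slab has the form $K_t\otimes M_x+M_t\otimes K_x$, with non-symmetric temporal factors of size $N_t$.

Hofer, Langer and Neumüller [5] invert this matrix by decomposing $M_t^{-1}K_t$. Each pair of eigenvalues $\alpha\pm\mathrm i\beta$ leads to a spatial $2\times2$ saddle point system. Their main result [5, Theorem 3.3] is a block diagonal preconditioner for this system with condition number at most $\sqrt2$, provided that $\alpha>0$. For the stabilized scheme, they support this hypothesis by computations and leave its proof open. There is also a difficulty in passing from the blocks to the slab. Diagonalization makes the blocks independent, but the eigenvector matrices in [5, Table 1] have condition numbers up to $4\cdot10^{14}$. The Schur form is stable, but it requires at least $N_t/2$ block solves in succession.

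Other good preconditioners for a single pair of eigenvalues are known [1, 13]. The one in [1] has its spectrum in $[1/2,1]$ and needs fewer spatial solves than the block diagonal one, but it does not remove the difficulty just described. For unstabilized spline schemes, stable factorizations of the temporal matrices are given in [8]. Robust time-parallel solvers for other discretizations can be found in [2, 10].

Two works are particularly close to ours. Smears [12] treats a whole step of the unstabilized dG method by the conjugate gradient (CG) method, with condition number at most $4$ for every degree. Leveque, Bergamaschi, Martínez and Pearson [7] build a parallel preconditioner from the singular value decomposition (SVD) of a Runge–Kutta matrix and, under a positivity assumption, locate the preconditioned spectrum in the right half of the unit disc. We take the use of singular vectors from these two papers. Its continuous counterpart is the polar decomposition of $\partial_t$, whose unitary factor is the modified Hilbert transformation, see [9, 14]. There it serves to design new discretizations, whereas we keep the discretization fixed.

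The aim of this paper is to extend the bound of [5] from one block to the complete system. Let $\eta=\theta(p+1)^2$, where $p$ is the temporal degree and $\theta$ is the stabilization parameter, measured relative to the first knot span of the slab. For arbitrary degrees and knots, we prove the following.

1. If $0\le\eta<2$, the saddle point form of the entire slab matrix has a preconditioner with condition number at most $\sqrt2$, all of whose spatial solves are independent (Theorem 3.3).
2. If $\eta\le1$ on all slabs and the slabs share one spatial space, the same construction applies to the whole cylinder. The bound is below $1.95$ for any number of slabs, and it equals $\sqrt2$ for $\eta=0$ (Theorem 3.1).
3. If $0<\eta<2$, all temporal eigenvalues have positive real parts (Theorem 3.2).
4. As a uniform bound, $\sqrt2$ is optimal among additive preconditioners made of any finite number of real shifted solves (Theorem 3.4).

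For uniform knots and $\eta\le1$, our temporal bases have $L_2$ condition numbers below $23$. In the unstabilized setting of [12], the CG condition number bound drops from $4$ to $2$, for a different symmetrization with the same number of shifted solves per iteration. It also holds for all time steps at once.

Section 2 recalls the discrete problem and introduces the upwind test space. The preconditioners are constructed and analysed in Section 3. Section 4 evaluates the bounds in some examples, and Section 5 contains the conclusions.

## 2 Preliminaries

### 2.1 The space-time IgA system

Let $0=t_0<\dots<t_N=T$ and $J_n=(t_{n-1},t_n)$. On $J_n$ we take a spline space $V_n=\operatorname{span}\{\psi_i^n\}\subset H^1(J_n)$ of degree $p_n\ge0$ with arbitrary knots. The scheme tests (1.1) with $v+\delta_n\partial_tv$, where $\delta_n=\theta_nh_n\ge0$ and $h_n$ is a mesh parameter. Its temporal matrices are

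$$
\begin{aligned}
K_{n,t}[i,j]&=\int_{J_n}(\psi_j^n)'\,\big(\psi_i^n+\delta_n(\psi_i^n)'\big)\,dt+\psi_j^n(t_{n-1})\psi_i^n(t_{n-1}),\\
M_{n,t}[i,j]&=\int_{J_n}\psi_j^n\,\big(\psi_i^n+\delta_n(\psi_i^n)'\big)\,dt,\qquad
N_{n,t}[i,j]=\psi_j^{n-1}(t_{n-1})\psi_i^n(t_{n-1}),
\end{aligned}
$$

see [5, Section 2.3]. Of the spatial mass and stiffness matrices $M_x,K_x\in\mathbb R^{N_x\times N_x}$, we only use that they are symmetric and positive definite (SPD). The matrix of the $n$-th slab is

$$
A_n=K_{n,t}\otimes M_x+M_{n,t}\otimes K_x. \tag{2.1}
$$

If all slabs share one spatial space, the matrix of the whole cylinder is

$$
L_h=K_{h,t}\otimes M_x+M_{h,t}\otimes K_x. \tag{2.2}
$$

Here $M_{h,t}=\operatorname{diag}(M_{n,t})$, and $K_{h,t}$ is block bidiagonal with diagonal blocks $K_{n,t}$ and subdiagonal blocks $-N_{n,t}$.

Let $\ell_n$ be the length of the first knot span of $J_n$, and put

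$$
\eta_n:=\delta_n(p_n+1)^2/\ell_n .
$$

The polynomial trace inequality [15] gives

$$
v(t_{n-1})^2\le (p_n+1)^2\ell_n^{-1}\|v\|_{L_2(J_n)}^2,
\quad\text{hence}\quad
\delta_nv(t_{n-1})^2\le\eta_n\|v\|^2_{L_2(J_n)} \tag{2.3}
$$

for all $v\in V_n$. For $h_n=\ell_n$ and the trace constant $C_{inv}=p_n+1$, we have $\eta_n=\theta_nC_{inv}^2$. With this choice, $\eta_n\le1$ is the ellipticity condition used in [5], and $\eta_n<2$ is the condition under which $M_{n,t}$ is shown there to be positive.

### 2.2 The upwind test space

When working on one slab, we omit the index $n$ and write $J=(0,\tau)$. The symbols $(\cdot,\cdot)$ and $\|\cdot\|$ refer to $L_2(J)$, and $|\cdot|$ is the Euclidean norm. Let

$$
W:=\{v+\delta v':v\in V\},
$$

and let $\Pi$ be the $L_2$-orthogonal projection onto $W$. From (2.3) we get

$$
(v,v+\delta v')=\|v\|^2+\tfrac\delta2\big(v(\tau)^2-v(0)^2\big)\ge(1-\eta/2)\|v\|^2\qquad\forall v\in V. \tag{2.4}
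$$

Assume $\eta<2$. Then $M_t$ is invertible, and both $v\mapsto v+\delta v'$ and $\Pi$ map $V$ bijectively onto $W$. In particular, there is a unique $r=q+\delta q'\in W$, with $q\in V$, such that

$$
(r,v+\delta v')=v(0)\qquad\forall v\in V. \tag{2.5}
$$

We set $\omega:=\delta\|r\|^2$.

**Lemma 2.1.** *If $\eta<2$, then $\omega\le4\eta/(2-\eta)^2$, and therefore*

$$
\frac{\omega}{2+4\omega}\le\frac{2\eta}{(2+\eta)^2},\qquad
\frac{(1+\omega)^2}{1+2\omega}\le\Big(\frac{4+\eta^2}{4-\eta^2}\Big)^2 .
$$

*Proof.* The choice $v=q$ gives $q(0)=\|r\|^2$ in (2.5) and $(1-\eta/2)\|q\|\le\|r\|$ in (2.4). By (2.3), $\delta\|r\|^4\le\eta\|q\|^2\le\eta(1-\eta/2)^{-2}\|r\|^2$, which is the bound for $\omega$. The other two bounds follow because their left-hand sides increase with $\omega$. $\square$

Let $H_n$ be the $L_2$ Gram matrix of the functions $\psi_i+\delta\psi_i'$. We say that $x\in W$ *represents* the vector with entries $(x,\psi_i+\delta\psi_i')$. The $H_n^{-1}$ inner product of two vectors equals the $L_2$ inner product of their representatives. If $u\in V$ has the coefficient vector $\mathbf u$, if $g\in\mathbb R$, and if $\boldsymbol\psi(0):=(\psi_i(0))_i$, then $K_t\mathbf u-g\boldsymbol\psi(0)$ and $M_t\mathbf u$ are represented by

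$$
x=\Pi u'+(u(0)-g)\,r\qquad\text{and}\qquad y=\Pi u, \tag{2.6}
$$

respectively. The number $g$ will be the value arriving from the previous slab.

## 3 Preconditioners for space-time problems

### 3.1 General construction

Let $A=K_t\otimes M_x+M_t\otimes K_x$ with $K_t,M_t\in\mathbb R^{N_t\times N_t}$ and $M_t$ invertible. This covers both (2.1) and (2.2). Given an SPD *weight* $H=RR^T\in\mathbb R^{N_t\times N_t}$, we compute the SVD

$$
D:=R^{-1}K_tM_t^{-1}R=U_L\Sigma U_R^T,\qquad\Sigma=\operatorname{diag}(\sigma_i),
$$

and put $X:=M_t^{-1}RU_R$ and $Y:=R^{-T}U_L$. Then

$$
Y^TK_tX=\Sigma,\qquad Y^TM_tX=Z:=U_L^TU_R, \tag{3.1}
$$

where $Z$ is orthogonal. With $S:=\operatorname{diag}_{i=1,\dots,N_t}(K_x+\sigma_iM_x)$, we define

$$
P_L^{-1}:=(Y\otimes I)S^{-1}(Y^T\otimes I),\qquad P_R^{-1}:=(X\otimes I)S^{-1}(X^T\otimes I).
$$

Each of these requires $N_t$ independent real SPD solves. Finally, let

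$$
\overline A:=\begin{bmatrix}0&A\\A^T&0\end{bmatrix},\qquad P:=\begin{bmatrix}P_L&0\\0&P_R\end{bmatrix}. \tag{3.2}
$$

The system $A\mathbf u=\mathbf f$ can be written as $\overline A(0,\mathbf u)=(\mathbf f,0)$. The eigenvalues of $P^{-1}\overline A$ are the singular values of $P_L^{-1/2}AP_R^{-1/2}$ and their negatives. As in [5], $\operatorname{cond}_P(P^{-1}\overline A)$ is the ratio of their largest and smallest moduli.

The quality of $P$ is governed by the largest angle between $K_t\mathbf u$ and $M_t\mathbf u$, which is an operator angle in the sense of [4].

**Lemma 3.1.** *Let $0\le\rho<1$, and assume that*

$$
(K_t\mathbf u)^TH^{-1}M_t\mathbf u\ge-\rho\,\|K_t\mathbf u\|_{H^{-1}}\|M_t\mathbf u\|_{H^{-1}}\qquad\forall\mathbf u\in\mathbb R^{N_t}. \tag{3.3}
$$

*Then all eigenvalues of $P^{-1}\overline A$ have their moduli in $[c,1]$, where $c=\sqrt{(1-\rho)/2}$.*

*Proof.* We use (3.1) and an $M_x$-orthonormal eigenbasis of $M_x^{-1}K_x$. The singular values to be estimated are then those of the matrices

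$$
F=\Lambda^{-1/2}B\Lambda^{-1/2},\qquad B:=\Sigma+\mu Z,\quad\Lambda:=\Sigma+\mu I,
$$

where $\mu>0$ runs through the eigenvalues of $M_x^{-1}K_x$. Since

$$
|w^TB\xi|\le|\Sigma^{1/2}w||\Sigma^{1/2}\xi|+\mu|w||\xi|\le|\Lambda^{1/2}w||\Lambda^{1/2}\xi|,
$$

we have $\|F\|_2\le1$.

Condition (3.3) says that $z^TDz\ge-\rho|Dz||z|$ for all $z$. Optimizing over $s$ shows that this is equivalent to $|Dz|^2+2s\,z^TDz+\rho^2s^2|z|^2\ge0$ for all $z$ and all $s>0$, that is, to

$$
\sigma_{\min}(D+sI)\ge s\sqrt{1-\rho^2}\qquad\forall s>0 .
$$

The last condition is invariant under transposition. Hence $D^T$ satisfies the same angle condition as $D$.

Given $\xi$, let $z=U_R\xi$, $a=|Dz|=|\Sigma\xi|$ and $b=\mu|\xi|$. From $B=U_L^T(D+\mu I)U_R$ we obtain

$$
|B\xi|^2\ge a^2+b^2-2\rho ab=\tfrac{1-\rho}2(a+b)^2+\tfrac{1+\rho}2(a-b)^2\ge c^2|\Lambda\xi|^2 .
$$

Thus $B$ is invertible and $\|\Lambda B^{-1}\|_2\le1/c$. The same argument for $D^T$ gives $\|\Lambda B^{-T}\|_2\le1/c$. The matrix $F^{-T}F^{-1}$ is similar to $(\Lambda B^{-T})(\Lambda B^{-1})$, so its spectral radius $\|F^{-1}\|_2^2$ is at most $c^{-2}$. $\square$

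The last step is an elementary instance of operator interpolation, a technique applied to saddle point problems in [16] and [5]. Because the estimate concerns the whole matrix, inexact spatial solves are easily included.

**Corollary 3.1.** *Assume (3.3). Let $\hat P_L$ and $\hat P_R$ be obtained by replacing the blocks of $S$ by SPD matrices $\hat S_i$ with $c_1\hat S_i\le K_x+\sigma_iM_x\le c_2\hat S_i$, where $c_1>0$. Put $\kappa=c_2/(c\,c_1)$. Then the CG iterates for $A^T\hat P_L^{-1}A\mathbf u=A^T\hat P_L^{-1}\mathbf f$, preconditioned by $\hat P_R$, satisfy*

$$
\|A(\mathbf u-\mathbf u_k)\|_{\hat P_L^{-1}}\le2\Big(\frac{\kappa-1}{\kappa+1}\Big)^k\|A(\mathbf u-\mathbf u_0)\|_{\hat P_L^{-1}} .
$$

*Proof.* We have $c_1\hat P_L\le P_L\le c_2\hat P_L$, and likewise for $P_R$. So the singular values of $\hat P_L^{-1/2}A\hat P_R^{-1/2}$ lie in $[c\,c_1,c_2]$. The standard CG estimate applies with condition number $\kappa^2$. $\square$

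It remains to find weights that satisfy (3.3).

### 3.2 The whole space-time cylinder

For $\delta>0$, neither temporal matrix is symmetric in general, and their positivity alone does not provide a uniform angle bound. We derive one from a local energy inequality. Let

$$
\rho(\eta):=\frac{\sqrt2\,\eta}{2+\eta}.
$$

**Lemma 3.2.** *Let $\eta<2$, $u\in V$ and $g\in\mathbb R$. Let $x,y$ be given by (2.6), and put $E:=(x,y)-\frac12\big(u(\tau)^2-g^2\big)$. Then*

$$
E\ge-\frac{\delta^2(x,r)^2}{2+4\omega}. \tag{3.4}
$$

*If $\eta\le1$, then also*

$$
E\ge-\rho(\eta)\|x\|\|y\|. \tag{3.5}
$$

*Proof.* Let $j=u(0)-g$. For $\delta=0$ we have $W=V$ and $(x,y)=(u',u)+ju(0)$, so that $E=j^2/2\ge0$.

Now let $\delta>0$ and $e=u-\Pi u$. Since $u+\delta u'\in W$,

$$
\delta(I-\Pi)u'=-e. \tag{3.6}
$$

Hence $(u',\Pi u)=(u',u)+\delta^{-1}\|e\|^2$, and

$$
(x,y)=\tfrac12u(\tau)^2-\tfrac12u(0)^2+j\,(r,y)+\delta^{-1}\|e\|^2. \tag{3.7}
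$$

Put $\zeta:=u(0)-(r,y)=u(0)-(r,u)$. By (2.5), $\zeta=\delta(r,u')$, and therefore

$$
\delta(x,r)=\zeta+\omega j. \tag{3.8}
$$

Inserting $g=u(0)-j$, we obtain from (3.7) that

$$
E=\tfrac12j^2-j\zeta+\delta^{-1}\|e\|^2. \tag{3.9}
$$

By (3.8), $E\ge(\frac12+\omega)j^2-j\,\delta(x,r)$. Completing the square proves (3.4). Together with Lemma 2.1, this yields

$$
E\ge-\frac{2\eta\,\delta}{(2+\eta)^2}\|x\|^2. \tag{3.10}
$$

Let $\eta\le1$. Then (2.3) gives

$$
\|r\|^2=\|q\|^2+\delta^2\|q'\|^2+\delta\big(q(\tau)^2-q(0)^2\big)\ge\delta^2\|q'\|^2 .
$$

Let $k\in V$ satisfy $(k,v)=v(0)$ for all $v\in V$. Then $\|k\|^2\le\eta/\delta$ by (2.3), and $(k,q)=q(0)=\|r\|^2$. Consequently,

$$
\|k-r\|^2=\|k\|^2-\|r\|^2-2\delta(k,q')\le\|k\|^2-\|r\|^2+2\|k\|\|r\|\le2\|k\|^2\le2\eta/\delta .
$$

Since $\zeta=(k-r,u)$, we get $\zeta^2\le2\eta\delta^{-1}(\|y\|^2+\|e\|^2)$. Now (3.9) implies

$$
E\ge-\tfrac12\zeta^2+\delta^{-1}\|e\|^2\ge-\frac\eta\delta\|y\|^2. \tag{3.11}
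$$

If $E<0$, then $|E|$ is at most the geometric mean of the two bounds for $|E|$ in (3.10) and (3.11). This is (3.5). $\square$

The parameter $\delta$ has cancelled in (3.5). We can therefore add this inequality over slabs of very different sizes.

**Theorem 3.1.** *Assume that all slabs share one spatial space and that $\eta:=\max_n\eta_n\le1$. Let $A=L_h$, and let $P$ be given by (3.2) with the weight $H=\operatorname{diag}(H_n)$. Then, for any number of slabs and for arbitrary degrees and knots,*

$$
\operatorname{cond}_P(P^{-1}\overline A)\le\sqrt{\frac{2}{1-\rho(\eta)}}<1.95 .
$$

*For $\eta=0$ the bound is $\sqrt2$.*

*Proof.* Let $\mathbf u$ correspond to $(u_1,\dots,u_N)$ with $u_n\in V_n$. Put $g_1=0$ and $g_n=u_{n-1}(t_{n-1})$ for $n\ge2$. The $n$-th blocks of $K_{h,t}\mathbf u$ and $M_{h,t}\mathbf u$ are represented by the functions $x_n,y_n$ in (2.6) with $u=u_n$ and $g=g_n$. When we sum (3.5) over $n$, the point values telescope. Since $\rho$ is increasing, we obtain

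$$
\sum_n(x_n,y_n)\ge\tfrac12u_N(T)^2-\rho(\eta)\Big(\sum_n\|x_n\|^2\Big)^{1/2}\Big(\sum_n\|y_n\|^2\Big)^{1/2}.
$$

Hence (3.3) holds with $\rho=\rho(\eta)\le\sqrt2/3$, and Lemma 3.1 applies. $\square$

**Remark 3.1.** The proof uses the spline structure only through (2.3). It is valid for any finite-dimensional spaces $V_n\subset H^1(J_n)$ and any numbers $\eta_n\le1$ for which the second inequality in (2.3) holds.

### 3.3 Positivity of the generalized eigenvalues

We return to a single slab. To reach the constant $\sqrt2$ for $\delta>0$, we first settle the eigenvalue question of [5, Section 3.2]. The argument uses that a spline is a polynomial on its first knot span.

**Lemma 3.3.** *Let $u$ be a complex polynomial of degree at most $p$, let $\nu=p+1$, and let $\beta\in\mathbb R$. Then*

$$
\|u'-\mathrm i\beta u\|^2_{L_2(0,\ell)}\ge\Big(\frac{\ell\beta^2}{\nu^2}-\frac{\nu^2}{4\ell}\Big)|u(0)|^2 .
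$$

*Proof.* By scaling, let $\ell=1$. We may assume $|\beta|>\nu^2/2$, since the claim is trivial otherwise. We use the Legendre polynomials $L_j$ on $(0,1)$, normalized by $L_j(0)=1$. They satisfy

$$
\|L_j\|^2_{L_2(0,1)}=\frac1{2j+1},\qquad L_j^{(k)}(0)=(-1)^k\frac{(j+k)!}{k!\,(j-k)!}\quad(0\le k\le j).
$$

Write $\phi:=u'-\mathrm i\beta u=\sum_{j=0}^p\phi_jL_j$. From $u=-\sum_{k}(\mathrm i\beta)^{-k-1}\phi^{(k)}$ we get

$$
-\mathrm i\beta\,u(0)=\sum_{j=0}^p\phi_jB_j,\qquad B_j:=\sum_{k=0}^j\frac{(j+k)!}{k!\,(j-k)!}\Big(\frac{\mathrm i}\beta\Big)^k .
$$

The classical formula for the squared modulus of the spherical Hankel function [3, §10.49], taken at the argument $|\beta|/2$, states that

$$
|B_j|^2=\sum_{k=0}^j\binom{2k}{k}\frac{(j+k)!}{(j-k)!}\,\beta^{-2k}.
$$

Moreover, induction on $\nu$ shows that, for $0\le k<\nu$,

$$
\sum_{j=k}^{\nu-1}(2j+1)\frac{(j+k)!}{(j-k)!}=\frac{\nu\,(\nu+k)!}{(k+1)(\nu-k-1)!}=\frac{\nu^2}{k+1}\prod_{m=1}^k(\nu^2-m^2).
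$$

The Cauchy–Schwarz inequality therefore gives

$$
\beta^2|u(0)|^2\le\nu^2\|\phi\|_{L_2(0,1)}^2\sum_{k=0}^pd_k\beta^{-2k},\qquad d_k:=\frac1{k+1}\binom{2k}k\prod_{m=1}^k(\nu^2-m^2).
$$

We have $d_0=1$ and, for $1\le k\le p$,

$$
\frac{d_k}{d_{k-1}}=\frac{4k-2}{k+1}(\nu^2-k^2)\le k^2(\nu^2-k^2)\le\frac{\nu^4}4 .
$$

Hence $\sum_kd_k\beta^{-2k}\le\big(1-\nu^4/(4\beta^2)\big)^{-1}$, which proves the claim. $\square$

**Theorem 3.2.** *Let $0<\eta<2$. Then, for arbitrary degree and knots, every eigenvalue $\lambda=\alpha+\mathrm i\beta$ of the slab problem $K_t\mathbf z=\lambda M_t\mathbf z$ satisfies $\alpha>0$.*

*Proof.* We fix $V$ and let $\delta$ vary in $[0,\delta_*)$, where $\delta_*=2\ell/(p+1)^2$. On this interval $M_t$ is invertible, so the eigenvalues depend continuously on $\delta$.

Let $u\ne0$ be a complex eigenfunction and $\phi=u'-\lambda u$. We use the Hermitian $L_2$ product. Testing the eigenvalue equation with $u$ and writing $u+\delta u'=\delta\phi+(1+\delta\lambda)u$, we find

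$$
\delta\|\phi\|^2+(1+\delta\bar\lambda)(\phi,u)+|u(0)|^2=0 .
$$

Also, $\operatorname{Re}(\phi,u)=\frac12(|u(\tau)|^2-|u(0)|^2)-\alpha\|u\|^2$. If $1+\delta\lambda\ne0$, it follows that

$$
\alpha\|u\|^2=\tfrac12|u(\tau)|^2-\tfrac12|u(0)|^2+\big(\delta\|\phi\|^2+|u(0)|^2\big)\operatorname{Re}\frac1{1+\delta\lambda}. \tag{3.12}
$$

Note that $\phi$ and $u(0)$ cannot both vanish, because $u\ne0$.

For sufficiently small $\delta>0$, all eigenvalues satisfy $\delta|\lambda|<1$. Then $\operatorname{Re}(1+\delta\lambda)^{-1}>\frac12$, and (3.12) shows that $\alpha>0$.

By continuity, it now suffices to exclude $\alpha=0$ for $0<\delta<\delta_*$. If $\alpha=0$, then (3.12) yields

$$
\|\phi\|^2\le\tfrac12(\delta\beta^2-\delta^{-1})|u(0)|^2 .
$$

In particular, $u(0)\ne0$. On the other hand, Lemma 3.3 gives $\|\phi\|^2\ge\frac12(\delta_*\beta^2-\delta_*^{-1})|u(0)|^2$. This is a contradiction, since $\delta\beta^2-\delta^{-1}$ is strictly increasing in $\delta$. $\square$

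Thus the hypothesis $\alpha>0$ in [5, Theorems 3.2 and 3.3] is always fulfilled in this range.

### 3.4 An entire time slab

We modify the weight so as to cancel the right-hand side of (3.4). Let $H_n=R_0R_0^T$, and put

$$
D_0:=R_0^{-1}K_tM_t^{-1}R_0,\qquad\mathbf r:=R_0^{-1}\boldsymbol\psi(0).
$$

The factor $R_0$ determines an orthonormal basis of $W$. In this basis, $\mathbf r$ is the coordinate vector of $r$, and $D_0$ is the matrix of the operator

$$
\mathcal D:W\to W,\qquad\mathcal D\,\Pi u=\Pi u'+u(0)\,r\quad(u\in V).
$$

For $0<\eta<2$, Theorem 3.2 shows that the Lyapunov equation

$$
D_0^TG+GD_0=\frac{\delta^2}{1+2\omega}\,D_0^T\mathbf r\,\mathbf r^TD_0 \tag{3.13}
$$

has a unique solution. It is symmetric, and for $f\in W$ with coordinate vector $\mathbf f$ it satisfies

$$
\mathbf f^TG\mathbf f=\frac{\delta^2}{1+2\omega}\int_0^\infty\big(r,\mathcal D\exp(-s\mathcal D)f\big)^2\,ds\ge0 . \tag{3.14}
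$$

For $\eta=0$ we set $G=0$. The modified weight is

$$
H_n^*:=R_0(I+G)^{-1}R_0^T .
$$

A Lyapunov weight can be very ill-conditioned when the matrix is far from normal. The next lemma shows that this does not happen here.

**Lemma 3.4.** *If $0\le\eta<2$, then*

$$
0\le G\le C(\eta)I,\qquad C(\eta):=\frac{2\eta}{2-\eta}\Big(\frac{4+\eta^2}{4-\eta^2}\Big)^2 .
$$

*Proof.* Let $\eta>0$. Rescaling time leaves $\eta$, $\omega$ and the spectrum of $G$ unchanged, so we assume $\delta=1$. Fix $f\in W$. For $s\ge0$, let $y(s)=\exp(-s\mathcal D)f$, and define $u(s)\in V$ by $\Pi u(s)=y(s)$. Put

$$
e(s)=u(s)-y(s),\qquad a(s)=(r,y(s)),\qquad b(s)=u(s)\big|_{t=0}.
$$

These functions decay exponentially by Theorem 3.2. A dot denotes the derivative in $s$, and a prime the derivative in $t$.

Identity (3.8) with $g=0$ gives $\dot a=a-(1+\omega)b$. Define

$$
z(s):=\frac{a(s)}{1+\omega}\quad(s\ge0),\qquad z(s):=z(0)\exp(s)\quad(s<0),
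$$

and extend $u,y,e,b$ by zero to $s<0$. Then $z\in H^1(\mathbb R)$ and $b=z-\dot z$ on $\mathbb R$. With $I_0=\int_{\mathbb R}z^2\,ds$ and $I_1=\int_{\mathbb R}\dot z^2\,ds$, we have

$$
\int_0^\infty b^2\,ds=I_0+I_1,\qquad\int_0^\infty ab\,ds=(1+\omega)I_0 .
$$

We integrate $-\frac12\frac d{ds}\|y\|^2=(\mathcal Dy,y)$ over $s>0$ and use (3.7) with $g=0$. This gives

$$
\tfrac12\|f\|^2\ge\int_0^\infty\|e\|^2\,ds+\big(\tfrac12+\omega\big)I_0-\tfrac12I_1. \tag{3.15}
$$

To bound the integral from below, we use the Fourier transform $\hat w(\beta)=\int_{\mathbb R}\exp(\mathrm i\beta s)w(s)\,ds$. We have $\hat b=(1+\mathrm i\beta)\hat z$ and $(\mathcal D-\mathrm i\beta)\hat y=f$. The latter equation and (3.6) yield the orthogonal decomposition

$$
\hat u'-\mathrm i\beta\hat u=(f-\hat b\,r)-(1+\mathrm i\beta)\hat e .
$$

On the first knot span, $\hat u(\beta)$ is a polynomial with value $\hat b(\beta)$ at $t=0$. We apply Lemma 3.3, where now $\nu^2/\ell=\eta$, and divide by $1+\beta^2$:

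$$
\Big(\frac{\beta^2}\eta-\frac\eta4\Big)|\hat z|^2\le\Big\|\frac f{1+\mathrm i\beta}-\hat z\,r\Big\|^2+\|\hat e\|^2. \tag{3.16}
$$

Let $\chi(s)=\exp(s)$ for $s<0$ and $\chi(s)=0$ otherwise, so that $\hat\chi=(1+\mathrm i\beta)^{-1}$. Since $(f,r)=(1+\omega)z(0)$,

$$
\int_{\mathbb R}\|\chi f-z\,r\|^2\,ds=\tfrac12\|f\|^2-(1+\omega)z(0)^2+\omega I_0\le\tfrac12\|f\|^2+\omega I_0 .
$$

Integrating (3.16) and using Plancherel's theorem, we arrive at

$$
\int_0^\infty\|e\|^2\,ds\ge\frac{I_1}\eta-\frac\eta4I_0-\tfrac12\|f\|^2-\omega I_0 .
$$

Inserting this into (3.15) gives

$$
\|f\|^2\ge\Big(\frac1\eta-\frac12\Big)I_1+\Big(\frac12-\frac\eta4\Big)I_0\ge\frac{2-\eta}{2\eta}\,I_1 .
$$

Finally, (3.14) shows that

$$
\mathbf f^TG\mathbf f=\frac1{1+2\omega}\int_0^\infty\dot a^2\,ds\le\frac{(1+\omega)^2}{1+2\omega}\,I_1 ,
$$

and the claim follows from Lemma 2.1. $\square$

**Theorem 3.3.** *Let $0\le\eta_n<2$ and $A=A_n$, and let $P$ be given by (3.2) with the weight $H=H_n^*$. Then, for arbitrary degree and knots and for all SPD matrices $K_x$ and $M_x$, the eigenvalues of $P^{-1}\overline A$ lie in $[-1,-1/\sqrt2]\cup[1/\sqrt2,1]$. In particular,*

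$$
\operatorname{cond}_P(P^{-1}\overline A)\le\sqrt2 .
$$

*Moreover, $(1+C(\eta_n))^{-1}H_n\le H_n^*\le H_n$.*

*Proof.* Let $x,y$ be given by (2.6) with $g=0$, and let $\mathbf y=R_0^{-1}M_t\mathbf u$. By (3.13) and (3.4),

$$
(K_t\mathbf u)^T(H_n^*)^{-1}M_t\mathbf u=(D_0\mathbf y)^T(I+G)\mathbf y=(x,y)+\frac{\delta^2(x,r)^2}{2+4\omega}\ge\tfrac12u(\tau)^2\ge0 .
$$

So Lemma 3.1 applies with $\rho=0$. The comparison of the weights follows from Lemma 3.4. $\square$

### 3.5 Stability of the temporal bases

The columns of $X$ and $Y$ are the coefficient vectors of two spline bases. Let $M_0$ be the $L_2$ Gram matrix of the original temporal basis. The $L_2$ condition numbers of the new bases are then $\operatorname{cond}_2(M_0^{1/2}X)$ and $\operatorname{cond}_2(M_0^{1/2}Y)$. Taking maxima over the slabs under consideration, we put

$$
\eta=\max_n\eta_n,\qquad\gamma=\max_n\sup_{0\ne v\in V_n}\frac{\delta_n\|v'\|}{\|v\|},\qquad\Gamma=\frac{1+\gamma}{1-\eta/2}.
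$$

**Proposition 3.1.** *Both $L_2$ condition numbers are at most $\Gamma$ in the setting of Theorem 3.1, and at most $\Gamma\sqrt{1+C(\eta)}$ in the setting of Theorem 3.3.*

*Proof.* By construction, $Y^THY=I$ and $X^TM_t^TH^{-1}M_tX=I$. For the weight $\operatorname{diag}(H_n)$, the two bases are therefore orthonormal for the norms given on each slab by $\|v+\delta v'\|$ and $\|\Pi v\|$, respectively. From (2.4) and $(v,v+\delta v')=(\Pi v,v+\delta v')$ we obtain

$$
(1-\eta/2)\|v\|\le\|v+\delta v'\|\le(1+\gamma)\|v\|,\qquad\Gamma^{-1}\|v\|\le\|\Pi v\|\le\|v\| .
$$

This proves the first claim. By Theorem 3.3, replacing $H_n$ by $H_n^*$ costs at most the factor $\sqrt{1+C(\eta)}$. $\square$

**Remark 3.2.** Polynomials of degree $p$ on an interval of length $h$ satisfy $\|v'\|\le2\sqrt3\,p^2h^{-1}\|v\|$, see [11, Theorem 3.91]. Hence $\gamma\le2\sqrt3\,\max_n\eta_n\ell_n/h_{n,\min}$, where $h_{n,\min}$ is the shortest knot span in $J_n$. For quasi-uniform knots within each slab and fixed $\eta$, the bounds are thus independent of the degree and of $N_t$.

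### 3.6 Optimality of the constant

We call a preconditioner $P=\operatorname{diag}(P_L,P_R)$ *additive* if each of $P_L^{-1}$ and $P_R^{-1}$ is a finite sum

$$
\sum_k\mathbf c_k\mathbf c_k^T\otimes(a_kK_x+b_kM_x)^{-1},\qquad a_k,b_k\ge0,\quad a_k+b_k>0 .
$$

Here the vectors $\mathbf c_k$ span $\mathbb R^{N_t}$. The data $\mathbf c_k,a_k,b_k$ may depend on $K_t$ and $M_t$, but not on $K_x$ and $M_x$, and the number of terms is not restricted. The preconditioners (3.2) are additive.

**Theorem 3.4.** *Let $M_t$ be invertible, and let $P$ be additive. Assume that $\operatorname{cond}_P(P^{-1}\overline A)\le\kappa$ for all SPD matrices $K_x,M_x$. Then*

$$
\kappa\ge\frac1{\cos(\frac12\arg\lambda)} \tag{3.17}
$$

*for every eigenvalue $\lambda\notin(-\infty,0]$ of $M_t^{-1}K_t$. Moreover, for every $p\ge1$ and $\varepsilon>0$ there is a slab with uniform $C^{p-1}$ splines of degree $p$ for which $\kappa>\sqrt2-\varepsilon$ whenever $\delta\ge0$ is sufficiently small.*

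*Proof.* Let $P_L(\mu)$ and $P_R(\mu)$ be the matrices obtained for the scalars $M_x=1$ and $K_x=\mu>0$. For either of them, and for $w\in\mathbb C^{N_t}$, we have the standard minimum formula

$$
w^*P(\mu)w=\min\Big\{\sum_k(a_k\mu+b_k)|\xi_k|^2:\ \sum_k\xi_k\mathbf c_k=w\Big\}.
$$

As a minimum of affine functions, this is concave in $\mu$. Let $K_t\mathbf z=\lambda M_t\mathbf z$ with $\mathbf z\ne0$, and put $\mathbf m=M_t\mathbf z$. The function

$$
\big(\mathbf m^*P_L(\mu)^{-1}\mathbf m\big)^{-1}=\min\{w^*P_L(\mu)w:\ w^*\mathbf m=1\}
$$

is also concave. The geometric mean of two positive concave functions is concave. Hence so is

$$
g(\mu):=\|\mathbf z\|_{P_R(\mu)}\big/\|\mathbf m\|_{P_L(\mu)^{-1}} .
$$

Since $(K_t+\mu M_t)\mathbf z=(\lambda+\mu)\mathbf m$, the number $\varphi(\mu):=|\lambda+\mu|/g(\mu)$ lies between the extreme singular values of $P_L(\mu)^{-1/2}(K_t+\mu M_t)P_R(\mu)^{-1/2}$. The choice $M_x=I$, $K_x=\operatorname{diag}(\mu,|\lambda|)$ shows that $\varphi(\mu)\le\kappa\varphi(|\lambda|)=:C_0$. Thus $C_0g(\mu)\ge|\lambda+\mu|$ for all $\mu>0$.

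A concave function lies above its chords. Letting the endpoints of a chord tend to $0$ and $\infty$, we obtain $C_0g(\mu)\ge|\lambda|+\mu$. For $\mu=|\lambda|$ this reads $\kappa\,\big|\lambda+|\lambda|\big|\ge2|\lambda|$, which is (3.17).

For the second claim, take $\delta=0$ and $m$ knot spans of length one. Let $D$ be the matrix $K_t$ in an $L_2$-orthonormal basis. Its symmetric part $D_s$ has the quadratic form $\frac12(v(0)^2+v(\tau)^2)$. So $D_s\ge0$, and $\operatorname{tr}D_s\le(p+1)^2$ by the trace inequality at both ends. The eigenvalues $\alpha_i+\mathrm i\beta_i$ of $D$ therefore satisfy $\alpha_i\ge0$ and $\sum_i\alpha_i\le(p+1)^2$. In terms of the Frobenius norm, $\operatorname{tr}D^2=2\|D_s\|_F^2-\|D\|_F^2$, and hence

$$
\sum_i\beta_i^2=\sum_i\alpha_i^2-\operatorname{tr}D^2\ge\|D\|_F^2-2(p+1)^4 .
$$

Two interior B-splines $\psi_i$ and $\psi_{i+p}$ overlap on exactly one knot span, on which $\psi_i'<0<\psi_{i+p}$. Thus $(\psi_i',\psi_{i+p})/(\|\psi_i\|\|\psi_{i+p}\|)$ is a non-zero number depending only on $p$. If $i$ runs through multiples of $p+1$, each of the families $\{\psi_i\}$ and $\{\psi_{i+p}\}$ is orthogonal. By Bessel's inequality, $\|D\|_F\to\infty$ as $m\to\infty$.

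If $|\beta_i|\le t\alpha_i$ held for all $i$, we would have $\sum_i\beta_i^2\le t^2(p+1)^4$. For any fixed $t$ and large $m$, some eigenvalue therefore satisfies $|\beta_i|>t\alpha_i$. For large $t$, the right-hand side of (3.17) then exceeds $\sqrt2-\varepsilon$. By continuity, this persists for small $\delta>0$. $\square$

## 4 Examples

The following table evaluates the proven bounds, rounded upwards. It does not report numerical experiments. The iteration numbers come from Corollary 3.1 with exact spatial solves and a reduction by $10^{-8}$. The bounds for the bases assume uniform knots within each slab. All entries hold for every degree and every $N_t$.

| | $\eta=0$ | $\eta=0.1$ | $\eta=0.5$ | $\eta=1$ |
|---|---|---|---|---|
| One slab: $\operatorname{cond}_P(P^{-1}\overline A)$ | 1.42 | 1.42 | 1.42 | 1.42 |
| One slab: CG iterations | 11 | 11 | 11 | 11 |
| One slab: $L_2$ condition of the bases | 1 | 1.50 | 4.97 | 22.9 |
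| Cylinder: $\operatorname{cond}_P(P^{-1}\overline A)$ | 1.42 | 1.47 | 1.67 | 1.95 |
| Cylinder: CG iterations | 11 | 12 | 14 | 17 |
| Cylinder: $L_2$ condition of the bases | 1 | 1.42 | 3.65 | 8.93 |

One CG iteration requires two rounds of $N_t$ independent spatial solves. On a slab, the guaranteed convergence factor is $3-2\sqrt2<0.172$. The block estimate of [5] guarantees the same factor for two MinRes steps, which also use two solves per temporal unknown. In the Schur form, however, at least $N_t/2$ blocks must be solved one after another.

For $\delta_n=0$ and polynomial spaces $V_n$, the scheme is the classical dG time-stepping method. Theorem 3.1 then gives the CG convergence factor $3-2\sqrt2$ for the system of all time steps, with arbitrary step sizes and degrees. The factor proved in [12] for one step, in the energy norm used there, is $1/3$.

With dense linear algebra, the SVD and the Lyapunov equation cost $O(N_t^3)$ operations once. The changes of basis cost $O(N_t^2N_x)$ operations per iteration. On a slab, these are the same orders as for the Schur decomposition. For the whole cylinder, $N_t$ is the total number of temporal unknowns, so these costs can dominate when $N_t$ is large.

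## 5 Conclusions

For $0\le\eta<2$, the bound $\sqrt2$ holds for an entire time slab, with independent real SPD solves and without any hypothesis on the temporal eigenvalues. For $0<\eta<2$, these eigenvalues do have positive real parts. No smaller uniform bound is possible for additive preconditioners. For $\eta\le1$ and a common spatial space, all slabs can be treated at once with a bound below $1.95$.

The analysis relies on the tensor-product structure and on symmetric, time-independent spatial matrices. We do not know whether the constant $\sqrt2$ can be attained with uniformly stable bases for the stabilized scheme on the whole cylinder.
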